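\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite}
\allowdisplaybreaks[3]
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\begin{document}

\title{CC-FedAvg: A Short Convergence Proof by Noise Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computationally Customized Federated Averaging (CC-FedAvg) is a federated learning method in which a client that cannot afford local training resends its previous update. Zhang, Wu, Cheng and Liu stated a non-convex convergence bound for it with the same rate as FedAvg. We give a one-page proof of this bound that needs no auxiliary lemma. Removing a moving average of the gradient noise from the global model turns the method into inexact gradient descent, and one inequality then controls client drift and staleness together. The printed statement needs care in two places. Its learning-rate condition contains a stray factor, with which the theorem is false; we cover the whole intended range. Its unspecified constant $c$ must depend on the fraction $r$ of constrained clients and on their training interval $W$. We obtain $c=1/(64\kappa)$ with $\kappa=1+r(W-1)$, and show that no constant above $1/\kappa$ is possible.
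\end{abstract}

\section{Introduction}

Federated learning (FL)~\cite{mcmahan} lets phones, sensors and other devices train a common model while their data stay local. Such devices differ widely in the computation they can spare. In CC-FedAvg, proposed by Zhang, Wu, Cheng and Liu~\cite{cc}, a device with a small budget may skip a round of training and submit its latest update again. The main theorem of that paper, \cite[Theorem~1]{cc}, bounds the gradient norm for smooth non-convex losses, and implies that skipping preserves the convergence rate of FedAvg.

A proof has to account for three effects. Local models drift away from the global model, stored updates become stale, and the noise in a stored update is applied several times. The proof in~\cite{cc} handles the first two through two lemmas and a nested decomposition of the error. It passes over the third by treating stored noise as centered given the current model, although that model was computed from the same noise.

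In this paper we deal with the noise first, by a change of variables known from stochastic approximation~\cite{bravo}. After that, the descent inequality holds on every sample path, and the correlation between the model and the noise never has to be estimated. Our contributions are the following:
\begin{itemize}
\item We prove the bound of~\cite{cc}, with its error term $D$ unchanged, from three short estimates. We use no drift recursion, no fictitious local trajectories for skipping clients, and no partition of the clients by staleness.
\item The proof covers a larger range of learning rates than the one derived in~\cite{cc}, holds for every number of rounds, and gives an explicit constant $c$.
\item Two quadratic examples, which play no part in the proof, show that the printed learning-rate condition has to be corrected and that our $c$ is optimal up to an absolute factor for all $r$ and $W$.
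\end{itemize}

\section{Related Work}

\textbf{Reuse of stale updates.}
FedLaAvg~\cite{yan}, MIFA~\cite{gu} and the cross-silo variant of anarchic FL~\cite{afl} also aggregate the latest update of every client. The analysis of FedLaAvg assumes bounded gradients. MIFA has the same iteration as CC-FedAvg with full participation. Its non-convex rate already shows that the average staleness multiplies the variance, but its proof assumes Lipschitz Hessians and almost surely bounded noise. The closest argument without such assumptions is that of Wang, Sun, Wai and Zhang~\cite{dude}. They point out that reused noise is not conditionally centered, and they handle it by comparing with a model that is older than every stored gradient. Their result, like the later one in~\cite{ringleader}, concerns methods without local steps, so it does not contain the theorem of~\cite{cc}.

\textbf{Drift and delay.}
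The drift lemma of~\cite{cc} unrolls a recursion over the local steps, in the manner of~\cite{reddi,yang}. Bounding the drift by a small multiple of itself is a known alternative~\cite{fednova}. We apply that idea around the current global model, so that it covers staleness too. Paying for delays with the negative square in the descent inequality is standard in asynchronous optimization~\cite{lian}.

\textbf{Noise averaging.}
Our auxiliary sequence is a virtual iterate in the sense of Mania et al.~\cite{mania}. Koloskova et al.~\cite{koloskova} treat correlated noise on non-convex problems with a virtual iterate that is restarted periodically. Subtracting an exponential average of the noise is the reduction of Bravo and Cominetti~\cite[Section~2.1]{bravo}. The idea appears earlier in the analysis of Q-learning~\cite{tsitsiklis}, and Chandak et al.~\cite{chandak} use it for temporally dependent noise. What we add is its application to reused client updates, together with the joint estimate of drift and staleness. No result from these papers is used below.

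\section{CC-FedAvg as Inexact Gradient Descent}

\subsection{FL with Skipped Rounds}

There are $N$ clients with losses $f_i:\mathbb{R}^d\to\mathbb{R}$, and the objective $f=\frac1N\sum_i f_i$ has a finite infimum $f^*$. As in \cite[Theorem~1]{cc}, the server aggregates all clients in every round. A client that trains in round $t$ takes $K$ stochastic gradient steps with learning rate $\eta>0$,
\begin{equation}\label{eq:local}
x^i_{t,0}=x_t,\qquad x^i_{t,k+1}=x^i_{t,k}-\eta g^i_{t,k},\qquad 0\le k<K,
\end{equation}
and sends $\Delta^i_t=x^i_{t,K}-x_t$. A client that skips sends $\Delta^i_t=\Delta^i_{t-1}$. The server sets $x_{t+1}=x_t+\frac1N\sum_i\Delta^i_t$. All clients train in round $0$, when there is nothing to resend.

A set of $rN$ constrained clients train at least once every $W$ rounds, and the others always train. Put $W_i=W$ for the former and $W_i=1$ for the latter. Let $s_i(t)$ be the last round, up to and including $t$, in which client $i$ trained. Then
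\begin{equation}
0\le t-s_i(t)\le W_i-1,\qquad \kappa:=\frac1N\sum_{i=1}^N W_i=1+r(W-1).
\end{equation}
The schedule is otherwise arbitrary. It is set by the clients' resources and not by their mini-batches, so we regard it as fixed. An independent random schedule is handled by conditioning on it.

\subsection{Motivation and the Target Bound}

Let $L$, $\sigma_L^2$ and $\sigma_G^2$ be the smoothness constant, the local variance and the global variance, as in Assumptions~\ref{as:smooth}--\ref{as:global} below. Throughout the paper,
\[
h=\eta KL .
\]
The assertion of \cite[Theorem~1]{cc} is that, for a constant $0<c<\frac12$,
\begin{equation}\label{eq:target}
\begin{gathered}
\min_{0\le t<T}\E\|\nabla f(x_t)\|^2\le\frac{f(x_0)-f^*}{c\eta KT}+\frac{D}{c\eta K},\\
D=5(6r^2+1)(\sigma_L^2+6K\sigma_G^2)L^2K^2\eta^3+\frac{K\eta^2L}{2N}\sigma_L^2 .
\end{gathered}
\end{equation}
The expectation is implicit there. The learning rates admitted by steps $(d_1)$ and $(d_2)$ of the original proof are those with
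\begin{equation}\label{eq:range}
60(6r^2+1)h^2\le1\qquad\text{and}\qquad 6r^2W^2h^2+h\le1 .
\end{equation}
In solving the second inequality for $\eta$, the paper prints $\sqrt{1+24r^2W^2L}$ in place of $\sqrt{1+24r^2W^2}$. The printed condition therefore reads $6r^2W^2h^2+h\le L$. For $L\le1$ it implies the intended one. For general $L$ it makes the theorem false (Appendix~\ref{app:rate}). Our target is thus \eqref{eq:target} on the whole range \eqref{eq:range}.

\subsection{Method}\label{sec:method}

Write $\epsilon^i_{s,k}=g^i_{s,k}-\nabla f_i(x^i_{s,k})$ for the gradient noise. The server step is $x_{t+1}=x_t-\eta K(v_t+e_t)$, where
\begin{equation}
v_t=\frac1{NK}\sum_{i=1}^N\sum_{k=0}^{K-1}\nabla f_i(x^i_{s_i(t),k}),\qquad
e_t=\frac1{NK}\sum_{i=1}^N\sum_{k=0}^{K-1}\epsilon^i_{s_i(t),k}.
\end{equation}
Define the averaged noise $w_t$ and the virtual model $y_t$ by
\begin{equation}\label{eq:filter}
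w_0=0,\qquad w_{t+1}=(1-h)w_t+he_t,\qquad y_t=x_t+w_t/L .
\end{equation}
Since $h/L=\eta K$, the term $e_t$ cancels from the increment of $y_t$:
\begin{equation}\label{eq:virtual}
y_0=x_0,\qquad y_{t+1}=y_t-\eta Kp_t,\qquad p_t:=v_t+w_t .
\end{equation}
We set $p_t=0$ for $t<0$. The gain is that $w_t$, unlike $e_t$, has a second moment of order $\eta$. It can therefore be treated as an arbitrary error.

\section{Theoretical Analysis}

\subsection{Convergence Analysis}

We use the three assumptions of~\cite{cc}. The two variance bounds are needed only in the averaged forms stated here.

\begin{assumption}[Smoothness]\label{as:smooth}
\textit{For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.}
\end{assumption}

\begin{assumption}[Local Noise]\label{as:noise}
\textit{Each $\epsilon^i_{s,k}$ has mean zero given the mini-batches that precede it (ordered by round, then client, then step), and $\E\|\epsilon^i_{s,k}\|^2\le\sigma_L^2$. In particular, distinct noise vectors are orthogonal in expectation.}
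\end{assumption}

\begin{assumption}[Global Variance]\label{as:global}
\textit{For all $x$, we have $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2$.}
\end{assumption}

\begin{theorem}\label{th:main}
\textit{Let Assumptions~\ref{as:smooth}--\ref{as:global} hold, and suppose that $h\le\frac17$ and $r(W-1)h\le\frac37$. Then for every $T\ge1$, CC-FedAvg satisfies
\begin{equation}\label{eq:main}
\Big(\frac12-6h^2\Big)\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le\frac{f(x_0)-f^*}{\eta KT}+5(\sigma_L^2+6K\sigma_G^2)L^2K\eta^2+\frac{12\kappa\eta L}{N}\sigma_L^2 .
\end{equation}
In particular, \eqref{eq:target} holds with $c=1/(64\kappa)$ for every learning rate satisfying \eqref{eq:range}.}
\end{theorem}

\begin{IEEEproof}
We work with the norm $\rms{X}=(\E\|X\|^2)^{1/2}$. It is finite on all iterates, because the gradients are Lipschitz and the noise is square integrable. Put $\zeta=\sigma_G+\sigma_L/\sqrt K$, and define $G,P,R\ge0$ by
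\[
G^2=\frac1T\sum_{t=0}^{T-1}\rms{\nabla f(x_t)}^2,\qquad
P^2=\frac1T\sum_{t=0}^{T-1}\rms{p_t}^2,\qquad
R^2=\frac1T\sum_{t=0}^{T-1}\rms{p_t-\nabla f(x_t)}^2 .
\]

\emph{Step 1: noise.}
By \eqref{eq:filter}, $w_t=\sum_{u<t}\alpha_ue_u$ with $\alpha_u=h(1-h)^{t-1-u}$, and $\sum_{u<t}\alpha_u^2\le\frac h{2-h}\le\frac{7h}{13}$. The vector $\epsilon^i_{s,k}$ occurs in $e_u$ only when $s_i(u)=s$, which happens for at most $W_i$ values of $u$. Orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:noise}
\rms{w_t}^2
\le\frac{\sigma_L^2}{N^2K}\sum_{i,s}\Big(\sum_{u<t:\,s_i(u)=s}\alpha_u\Big)^2
\le\frac{\sigma_L^2}{N^2K}\sum_iW_i\sum_{u<t}\alpha_u^2
\le\frac{7\kappa\eta L\sigma_L^2}{13N}=:\omega^2 .
\end{equation}

\emph{Step 2: drift and staleness.}
Fix $t$ and $i$, write $s=s_i(t)$, and let
\[
b_i=\max_{0\le k<K}\rms{\nabla f_i(x^i_{s,k})-\nabla f_i(x_t)} .
\]
By \eqref{eq:local}, $x^i_{s,k}=x_s-\eta\sum_{j<k}\nabla f_i(x^i_{s,j})-\eta\sum_{j<k}\epsilon^i_{s,j}$. Each gradient in the first sum has norm at most $\rms{\nabla f_i(x_t)}+b_i$, and the second sum has norm at most $\sqrt K\sigma_L$. Hence, by smoothness,
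\begin{equation}\label{eq:self}
b_i\le L\rms{x_s-x_t}+h\big(\rms{\nabla f_i(x_t)}+b_i+\sigma_L/\sqrt K\big).
\end{equation}
By \eqref{eq:filter}, \eqref{eq:virtual} and \eqref{eq:noise}, $L\rms{x_s-x_t}\le2\omega+h\sum_{j=1}^{W_i-1}\rms{p_{t-j}}$. By Assumption~\ref{as:global}, $\frac1N\sum_i\rms{\nabla f_i(x_t)}\le\rms{\nabla f(x_t)}+\sigma_G$. We solve \eqref{eq:self} for $b_i$, using $\frac1{1-h}\le\frac76$, and average over $i$:
\[
\rms{p_t-\nabla f(x_t)}\le\omega+\frac1N\sum_ib_i
\le\frac{10}3\omega+\frac76rh\sum_{j=1}^{W-1}\rms{p_{t-j}}+\frac76h\big(\rms{\nabla f(x_t)}+\zeta\big).
\]
Now take the root mean square over $0\le t<T$. Each of the $W-1$ shifted sequences $\rms{p_{t-j}}$ has root mean square at most $P$, and $\frac76r(W-1)h\le\frac12$. The triangle inequality gives
\begin{equation}\label{eq:error}
R\le\frac12P+\frac{10}3\omega+\frac76h(G+\zeta).
\end{equation}

\emph{Step 3: descent.}
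Since $f$ is $L$-smooth, on every sample path
\begin{align*}
\frac2{\eta K}\big(f(y_{t+1})-f(y_t)\big)
&\le-2\langle\nabla f(y_t),p_t\rangle+h\|p_t\|^2\\
&\overset{(a)}{\le}-2\langle\nabla f(x_t),p_t\rangle+2\|w_t\|\|p_t\|+h\|p_t\|^2\\
&\overset{(b)}{\le}-\|\nabla f(x_t)\|^2+\|p_t-\nabla f(x_t)\|^2-\tfrac34\|p_t\|^2+10\|w_t\|^2 .
\end{align*}
Here $(a)$ uses $L\|y_t-x_t\|=\|w_t\|$. Step $(b)$ uses the polarization identity, the bound $2\|w_t\|\|p_t\|\le10\|w_t\|^2+\frac1{10}\|p_t\|^2$, and $h+\frac1{10}\le\frac14$. Averaging over $t$ and taking expectations, we obtain
\begin{equation}\label{eq:descent}
G^2\le\frac{2(f(x_0)-f^*)}{\eta KT}+R^2-\frac34P^2+10\omega^2 .
\end{equation}

The square of a sum of three terms is at most three times the sum of their squares, so \eqref{eq:error} gives $R^2\le\frac34P^2+34\omega^2+5h^2(G+\zeta)^2$. Thus $P$ cancels from \eqref{eq:descent}. Since $\frac1{12}+\frac1{60}+\frac1{10}=\frac15$, Cauchy--Schwarz gives $5(G+\zeta)^2\le12G^2+60\sigma_G^2+10\sigma_L^2/K$. Therefore
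\[
(1-12h^2)G^2\le\frac{2(f(x_0)-f^*)}{\eta KT}+\frac{10h^2}{K}(\sigma_L^2+6K\sigma_G^2)+44\omega^2 .
\]
Dividing by $2$ and using $22\cdot\frac7{13}\le12$ proves \eqref{eq:main}.

Finally, \eqref{eq:range} implies $h\le1/\sqrt{60}<\frac17$ and $rWh\le1/\sqrt6<\frac37$. In \eqref{eq:main} we have $\frac12-6h^2\ge\frac38$, and the right side is at most $24\kappa\big(\frac{f(x_0)-f^*}{\eta KT}+\frac D{\eta K}\big)$. A minimum is at most an average, so \eqref{eq:target} holds with $c=1/(64\kappa)$.
\end{IEEEproof}

Substituting the learning rate of \cite[Corollary~1]{cc} into \eqref{eq:main} recovers the rate stated there, with the hidden constants displayed.

\begin{corollary}
\textit{Let $\eta=\sqrt{N/(TK)}$, with $T$ large enough for Theorem~\ref{th:main} to apply. Then
\begin{equation}
\min_{0\le t<T}\E\|\nabla f(x_t)\|^2\le\frac83\bigg(\frac{f(x_0)-f^*+12\kappa L\sigma_L^2}{\sqrt{NKT}}+\frac{5NL^2(\sigma_L^2+6K\sigma_G^2)}{T}\bigg).
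\end{equation}}
\end{corollary}

\subsection{Discussion}

\textbf{Influence of $r$ and $W$.}
The statement of \cite[Theorem~1]{cc} leaves $c$ unspecified, while its proof proposes any $c<\frac12-30(6r^2+1)h^2$. The coefficient $\frac12-6h^2$ in \eqref{eq:main} exceeds all these values, and our drift term is smaller than the one in $D$ by the factor $6r^2+1$. When $\sigma_L=0$, Theorem~\ref{th:main} therefore confirms every proposed value of $c$. With noise the proposal fails: Appendix~\ref{app:constant} shows that $c\le1/\kappa$ is necessary. Accordingly, the last term of \eqref{eq:main} is $24\kappa$ times its counterpart in $D/(\eta K)$. The order $\kappa$ is the real cost of reusing noise. The number $24$, which remains even for $r=0$, comes from our rounding and our choice of inequalities, and we do not claim that it is sharp.

\textbf{Counting skipped rounds.}
The proof in~\cite{cc} allows $W$ consecutive skips, one more than its statement. To cover this convention, apply Theorem~\ref{th:main} with $W+1$ in place of $W$. Its hypothesis becomes $rWh\le\frac37$, which still follows from \eqref{eq:range}, and $\kappa$ becomes $1+rW$.

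\section{Computation-Efficient FL}

The case $r=1$ is proposed in~\cite{cc} as a way to divide every client's computation by $W$. Here $\kappa=W$. With $\eta=\sqrt{N/(WTK)}$ and $T$ large, the leading term of \eqref{eq:main} has order $1/\sqrt{NK(T/W)}$. This is the rate of FedAvg after $T/W$ rounds, so the two guarantees agree in order when the methods evaluate equally many gradients.

\section{Conclusion}

After a moving average of the noise is removed, CC-FedAvg is gradient descent with an error that one inequality controls. This gives a short and complete proof of its convergence theorem on the intended range of learning rates, with a constant of the best possible order in $r$ and $W$.

\appendices

\section{The Printed Learning-Rate Condition}\label{app:rate}

\begin{proposition}
\textit{There is a noiseless instance that satisfies the learning-rate condition printed in \cite[Theorem~1]{cc} and on which, for every fixed $c>0$, the bound \eqref{eq:target} fails for all large $T$.}
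\end{proposition}

\begin{IEEEproof}
Take $d=K=r=1$, $W=41$, $L=25$, $f_i(x)=Lx^2/2$, $x_0=1$ and $h=2/41$. All clients use exact gradients and train only at multiples of $41$. The printed condition holds, because
\[
60(6r^2+1)h^2=\tfrac{1680}{1681}\le1,\qquad 6r^2W^2h^2+h=24+\tfrac2{41}\le L .
\]
For $m\ge0$ and $0\le j\le41$, the iterates are $x_{41m+j}=(-1)^m(1-2j/41)$. Hence $|\nabla f(x_t)|\ge25/41$ for all $t$. But $D=0$, so the right side of \eqref{eq:target} tends to zero as $T\to\infty$.
\end{IEEEproof}

\section{Sharpness of the Constant}\label{app:constant}

\begin{proposition}
\textit{For all $N$, $r$ and $W$ there is an instance with the following property. If \eqref{eq:target} holds on it with a fixed $c>0$ for all small $\eta$ and all large $T$, then $c\le1/\kappa$.}
\end{proposition}

\begin{IEEEproof}
Take $d=K=L=1$, $f_i(x)=x^2/2$ and $x_0=1$, and let the noises be independent uniform signs. Thus $\sigma_L=1$, $\sigma_G=0$ and $h=\eta$. The constrained clients train exactly at multiples of $W$. Assume $Wh\le\frac14$, and put $q=1-h$ and $s(t)=W\lfloor t/W\rfloor$. Then $v_t=(1-r)x_t+rx_{s(t)}$, and \eqref{eq:virtual} becomes
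\[
y_{t+1}=qy_t+hr\,(x_t-x_{s(t)}).
\]
Fix $n$ and let $X=\max_{t\le n}|x_t|$. For $t\le n$ we have $|v_t|\le X$ and $|e_t|\le1$, so $|x_t-x_{s(t)}|\le Wh(X+1)$. The recursion then gives $|y_t-q^t|\le Wh(X+1)$. Since $|w_t|\le1$, it follows that $X\le2+(X+1)/4$, that is, $X\le3$. As $n$ was arbitrary,
\begin{equation}\label{eq:close}
|x_t-(q^t-w_t)|\le4Wh\qquad\text{for all }t .
\end{equation}

On this instance $\E w_t=0$, and the first inequality in \eqref{eq:noise} is an equality. For each client, every nonempty group $\{u<t:s_i(u)=s\}$ except possibly the last consists of $W_i$ consecutive rounds. On such a group, $(\sum_u\alpha_u)^2\ge W_iq^W\sum_u\alpha_u^2$. The last group contributes at most $Wh^2$ to the total $\sum_{u<t}\alpha_u^2\ge\frac h2(1-q^{2t})$. Using $\kappa h\le1$, we get
\[
\E(q^t-w_t)^2\ge q^{2t}+\frac{\kappa q^W}{N}\Big(\frac h2(1-q^{2t})-Wh^2\Big)\ge\frac{\kappa q^W}N\Big(\frac h2-Wh^2\Big).
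\]
By \eqref{eq:close} and the triangle inequality, $\inf_t\E x_t^2\ge(1-o(1))\frac{\kappa h}{2N}$ as $h\to0$. On the other hand, letting $T\to\infty$ in \eqref{eq:target} gives $c\inf_t\E x_t^2\le\frac h{2N}+5(6r^2+1)h^2$. Dividing by $h$ and letting $h\to0$ yields $c\kappa\le1$.
\end{IEEEproof}

The same instance shows that \eqref{eq:target} cannot hold almost surely with the expectation removed. With positive probability every noise in the first $T$ rounds equals $-1$, and then $\nabla f(x_t)=1$ throughout.

\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.

\bibitem{cc}
H.~Zhang, T.~Wu, S.~Cheng, and J.~Liu, ``CC-FedAvg: Computationally customized federated averaging,'' arXiv:2212.13679.

\bibitem{bravo}
M.~Bravo and R.~Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' arXiv:2208.04193.

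\bibitem{yan}
Y.~Yan, C.~Niu, Y.~Ding, Z.~Zheng, F.~Wu, G.~Chen, S.~Tang, and Z.~Wu, ``Distributed non-convex optimization with sublinear speedup under intermittent client availability,'' arXiv:2002.07399.

\bibitem{gu}
X.~Gu, K.~Huang, J.~Zhang, and L.~Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' in \emph{NeurIPS}, 2021, arXiv:2106.04159.

\bibitem{afl}
H.~Yang, X.~Zhang, P.~Khanduri, and J.~Liu, ``Anarchic federated learning,'' in \emph{ICML}, 2022, arXiv:2108.09875.

\bibitem{dude}
X.~Wang, Y.~Sun, H.-T.~Wai, and J.~Zhang, ``Dual-delayed asynchronous SGD for arbitrarily heterogeneous data,'' arXiv:2405.16966.

\bibitem{ringleader}
A.~Maranjyan and P.~Richt\'arik, ``Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity,'' arXiv:2509.22860.

\bibitem{reddi}
S.~Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y, S.~Kumar, and H.~B.~McMahan, ``Adaptive federated optimization,'' in \emph{ICLR}, 2021.

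\bibitem{yang}
H.~Yang, M.~Fang, and J.~Liu, ``Achieving linear speedup with partial worker participation in non-IID federated learning,'' in \emph{ICLR}, 2021.

\bibitem{fednova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V.~Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{NeurIPS}, 2020.

\bibitem{lian}
X.~Lian, Y.~Huang, Y.~Li, and J.~Liu, ``Asynchronous parallel stochastic gradient for nonconvex optimization,'' in \emph{NeurIPS}, 2015, arXiv:1506.08272.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I.~Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.

\bibitem{koloskova}
A.~Koloskova, R.~McKenna, Z.~Charles, K.~Rush, and B.~McMahan, ``Gradient descent with linearly correlated noise: Theory and applications to differential privacy,'' in \emph{NeurIPS}, 2023, arXiv:2302.01463.

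\bibitem{tsitsiklis}
J.~N.~Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Machine Learning}, vol.~16, pp.~185--202, 1994.

\bibitem{chandak}
S.~Chandak, A.~Yadav, A.~Ozgur, and N.~Bambos, ``Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis,'' arXiv:2603.19648.

\end{thebibliography}

\end{document}
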